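\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{trivlist}\item\noindent{\em Proof.}}{\hfill$\boxtimes$\end{trivlist}}
\newenvironment{proof-of-claim}{\begin{trivlist}\item\noindent{\em Proof of Claim.}}{\hfill{\tiny$\boxtimes$}\end{trivlist}}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{{\sf K}}
\newcommand{\R}{{\sf R}}
\newcommand{\D}{{\sf D}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\md}[1]{\langle #1\rangle}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\pv}[1]{\mathit{#1}}

\title{Deciding All Positive Existential Forms of Agent Awareness}
\author{Claude}
\date{Autonomous unpublished manuscript}

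\begin{document}
\maketitle

\begin{abstract}
Naumov and Pavlova treat agent awareness as knowledge of existence and capture two of its forms by modalities. This paper considers the logic that has a modality for every form built with conjunction, disjunction, existential quantification over present agents, and the knowledge of agents denoted by variables. The number of variables and the nesting are unbounded, while negation applies only to properties of a single agent. Over S5 models with a varying set of agents, the logic has the finite model property and is decidable. Satisfiability is in {\sc ExpTime} for each fixed finite set of modalities and is {\sc Tower}-complete for all of them together. It becomes undecidable if forms may also use universal quantification, epistemic possibility, unrestricted inequality, or the knowledge of one named agent.
\end{abstract}

\section{Introduction}

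Many rules for autonomous machines are triggered by what the machine knows about the presence of others. A delivery robot should slow down when it is aware of a pedestrian. It may keep its speed if it knows that the pedestrian is aware of it. A surveillance drone should withdraw when it knows that somebody has spotted it, even if it cannot tell who.

Awareness is commonly added to epistemic logic as a primitive notion~\citep{fh87,bcs11}. \citet{np25} define it instead as knowledge of existence, in models where different agents are present in different worlds. They single out a {\em de re} and a {\em de dicto} way for an agent $x$ to be aware of someone with property $\phi$:
$$
\exists y(\phi(y)\wedge \K_x\text{Present}(y))
\qquad\text{and}\qquad
\K_x\exists y\,\phi(y).
$$
They turn these into modalities $\R\phi$ and $\D\phi$ and axiomatise them together with a knowledge modality.

These two forms belong to an infinite family. Consider the sentence
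\begin{quote}\em
The robot knows of a pedestrian that she is {\bf\em aware} of the robot
\end{quote}
$$
\exists y(\text{Pedestrian}(y)\wedge\K_x\K_y\text{Present}(x)),
$$
and the sentence
\begin{quote}\em
The robot is {\bf\em aware} of someone who has narrowed the search for an intruder to the visitors $y$ and $z$
\end{quote}
$$
\K_x\exists v\,\K_v(\text{Intruder}(y)\vee\text{Intruder}(z)).
$$
Nesting of the first kind already occurs among the motivating examples of Naumov and Pavlova. If awareness is knowledge of existence, then a logic of awareness should be able to handle all such sentences. The question is whether this can be done without inheriting the undecidability of first-order epistemic logic.

Earlier results give reasons for doubt. First-order modal logic is undecidable with unary predicates only, and the proof applies a modality to a Boolean combination of two atoms, as our second sentence does~\citep{k62}. Two variables are enough for undecidability~\citep{kkz05}. Over S5 models, so is the single combination $\exists y\K$~\citep{w17}. Decidability has been obtained by allowing at most one free variable under a modality~\citep{wz01,ahkmw25} and, for arbitrary accessibility relations, by bundling each quantifier with a modality~\citep{prw18}. In term-modal logic~\citep{ftv01}, where modalities are indexed by variables, \citet{pr19} proved the decidability of the two-variable fragment without equality, again for arbitrary accessibility relations. Quantifier-free logics of de re and de dicto knowledge have typically been developed a few modalities at a time~\citep{ent23,nt23}. \citet{dy26} give a general theory of compound modalities in the propositional case.

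In this paper, we admit {\em every} positive existential epistemic formula as the definition of a modality. We do not restrict the number of variables, the variables that occur under a knowledge operator, or the way quantifiers and knowledge operators alternate. The models are those of Naumov and Pavlova. We prove the following.
\begin{enumerate}
\item The logic has the finite model property, even under global assumptions (Theorem~\ref{small}).
\item Each fixed finite set of such modalities gives a logic in {\sc ExpTime}. The logic of all of them is decidable and {\sc Tower}-complete (Theorems~\ref{upper}--\ref{tower}).
\item Decidability is lost if the definitions may also use a universal quantifier, the dual of knowledge, unrestricted inequality, or one named knower (Theorem~\ref{undecidable}).
\end{enumerate}
Our language is a term-modal counterpart of the unary negation fragment of \citet{ts13}, which has the finite model property and is {\sc 2ExpTime}-complete. The idea of limiting negation to one free variable is theirs. Their decidability result does not carry over to modal logic in general: by the last case of item~3, the same restriction leaves first-order S5 with an ordinary, fixed knowledge operator undecidable. What makes it work here is that every knower is referred to by a variable.

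\section{Running Example}

A patrol robot $a$ watches two visitors, $b$ and $c$. It intercepts a message in which a drone reports that it has identified one of them as an intruder. The message reveals neither the sender nor the visitor. We model this by two worlds that the robot cannot distinguish. Agents $a$, $b$, and $c$ are present in both. Drone $d_1$ is present only in world $w_1$, where the intruder is $b$. Drone $d_2$ is present only in world $w_2$, where the intruder is $c$.

We use an egocentric language~\citep{p68,gh93}, in which $w,a\Vdash\phi$ means that agent $a$ has property $\phi$ in world $w$. The robot is aware of a drone de dicto but not de re:
$$
w_1,a\Vdash \D\,\pv{drone}\wedge\neg\R\,\pv{drone}.
$$
To say more, we write $\md{\alpha}$ for the property of being an agent $x$ that satisfies $\alpha$, and $\top(y)$ for ``$y$ is present''. The robot knows that a drone has identified an intruder of whom the robot itself is aware. Yet there is nobody whom the robot knows to be an intruder:
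\begin{align}
w_1,a&\Vdash \md{\K_x\exists v\exists y(\pv{drone}(v)\wedge\K_v\pv{intruder}(y)\wedge\K_x\top(y))},\label{ex1}\\
w_1,a&\Vdash \neg\md{\exists y\,\K_x\pv{intruder}(y)}.\label{ex2}
\end{align}

These two properties show the obstacle to building a model step by step. By~\eqref{ex1}, each world that the robot considers possible calls for an agent who is present in {\em all} such worlds. By~\eqref{ex2}, each such agent calls for a world in which she is not an intruder. Thus, new worlds create agents in old worlds, and these agents create new worlds. We break the cycle by giving each agent, in advance, a finite supply of interchangeable witnesses. When a few of them are needed to refute a statement, the others take over their roles.

The next two sections define the models and the language. We then introduce ``scenes'', which describe one world at a time, and use them to obtain small models and a decision procedure. The lower bounds and the undecidable extensions come last. Two combinatorial lemmas are proved in the appendix.

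\section{Epistemic Models}

We fix countably many predicate symbols of each positive arity. The unary ones are called propositional variables. When only these are used, the definition below is that of \citet{np25}.

\begin{definition}\label{model}
An epistemic model $(W,\Ag,P,\sim,\pi)$ consists of
\begin{enumerate}
\item a set $W$ of worlds and a set $\Ag$ of agents,
\item a presence relation $P\subseteq\Ag\times W$, for which we write $P_a=\{w\mid aPw\}$ and $P_w=\{a\mid aPw\}$,
\item an equivalence relation $\sim_a$ on $P_a$ for each $a\in\Ag$,
\item a set $\pi(r,w)\subseteq (P_w)^j$ for each world $w$ and each predicate symbol $r$ of arity $j$.
\end{enumerate}
\end{definition}
An agent $a\in P_w$ is {\em aware} of an agent $b$ in world $w$ if $b\in P_u$ for all $u\sim_a w$.

\section{Syntax and Semantics}

{\em Formulae} $\phi$ and {\em forms} $\alpha$ are defined simultaneously:
\begin{align*}
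\phi&:=p\mid\neg\phi\mid\phi\to\phi\mid\md{\alpha},\\
\alpha&:=\phi(y)\mid r(y_1,\dots,y_j)\mid y=z\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\exists y\,\alpha\mid\K_y\alpha\mid\K_y(y\neq z).
\end{align*}
Here $p$ is a propositional variable, $r$ has arity $j\ge2$, and $y,z,y_i$ are arbitrary variables. In a {\em modal formula} $\md{\alpha}$, only the designated variable $x$ may be free in $\alpha$. The index of $\K_y$ is a free occurrence of $y$, and the only free variable of $\phi(y)$ is $y$. The other Boolean connectives on formulae, including $\top$ and $\bot$, are abbreviations.

We call $\phi(y)$, $r(y_1,\dots,y_j)$, $y=z$, and $y\neq z$ {\em atoms}. An atom has no proper subforms. An inequality counts as a subform, but it occurs only inside $\K_y(y\neq z)$, which will mean that $z$ is another agent of whom $y$ is aware.

\begin{definition}\label{sat}
For $a\in P_w$ and a partial function $g$ from variables to $\Ag$, the relations $w,a\Vdash\phi$ and $w\models\alpha[g]$ are defined by the classical clauses for $\neg$, $\to$, $\wedge$, $\vee$ and by the following:
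\begin{enumerate}
\item $w,a\Vdash p$ if $a\in\pi(p,w)$,
\item $w,a\Vdash\md{\alpha}$ if $w\models\alpha[x\mapsto a]$,
\item an atom is false unless $g$ maps all its variables into $P_w$; if it does, then $\phi(y)$ is true when $w,g(y)\Vdash\phi$, symbol $r$ is interpreted by $\pi(r,w)$, and $=$ and $\neq$ have their usual meaning,
\item $w\models\exists y\,\alpha[g]$ if $w\models\alpha[g']$ for some $g'$ that maps $y$ into $P_w$ and otherwise coincides with $g$,
\item $w\models\K_y\alpha[g]$ if $g(y)\in P_w$ and $u\models\alpha[g]$ for all $u\sim_{g(y)}w$.
\end{enumerate}
\end{definition}
The three modalities of Naumov and Pavlova are
$$
\K\phi=\md{\K_x\phi(x)},\qquad
\R\phi=\md{\exists y(\phi(y)\wedge\K_x\top(y))},\qquad
\D\phi=\md{\K_x\exists y\,\phi(y)}.
$$
Awareness of somebody else who is aware of one's own presence is $\md{\exists y(\K_x(x\neq y)\wedge\K_x\K_y\top(x))}$ de re and $\md{\K_x\exists y\,\K_y(y\neq x)}$ de dicto. The next lemma follows by induction on $\alpha$.

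\begin{lemma}\label{mono}
If $w\models\alpha[g]$ and $g'$ extends $g$, then $w\models\alpha[g']$.
\end{lemma}

A formula $\phi_0$ is {\em satisfiable under} a global assumption $\chi$ if there is a model in which $w,a\Vdash\chi$ for all $w$ and all $a\in P_w$, and $w,a\Vdash\phi_0$ for at least one such pair. Ordinary satisfiability is the case $\chi=\top$.

The {\em size} $n$ of the pair $(\phi_0,\chi)$ is its length when repeated subformulae are written only once. The {\em width} of a form is its length when the formula in each atom $\phi(y)$ counts as one symbol. The width $k$ of the pair is the largest width of a form occurring anywhere in it, or $1$ if there is none. Thus, $k\le n$. Nesting modalities does not increase the width. Hence, {\em every language generated by finitely many modalities has bounded width}.

We put $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$. The class {\sc Tower} consists of the problems solvable in time $\tow(e(n))$ for an elementary function $e$. Hardness for it is defined by elementary reductions~\citep{s16}.

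\section{Scenes}

In this and the next two sections, we fix a pair $(\phi_0,\chi)$ of size $n$ and width $k$. Let $\Sigma$ be the set of all formulae occurring in it, including those inside forms. Let $\Gamma$ be the set of subforms of all $\alpha$ such that $\md{\alpha}\in\Sigma$. A {\em type} is a subset of $\Sigma$ that contains $\chi$ and respects the truth tables of $\neg$ and $\to$.

A {\em claim} over a set $C$ is an expression $\beta[g]$, where $\beta\in\Gamma$ and $g$ is a partial function from the free variables of $\beta$ to $C$. Values of $g$ on other variables are ignored, so $g$ has at most $k$ values. A {\em $b$-claim} is a claim $\K_y\beta[g]$ with $g(y)=b$. Its {\em body} is $\beta[g]$. By $g|C$ we mean the restriction of $g$ to the variables whose {\em values} belong to $C$.

\begin{definition}\label{scene}
A {\bf\em state} of $b$ is a triple $(C,L,U)$, where the ``core'' $C$ is a finite set containing $b$, sets $L$ and $U$ consist of $b$-claims over $C$, and $U$ is closed under extending the function $g$ within $C$. A {\bf\em scene} consists of
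\begin{enumerate}
\item a countable set $S$ of ``names'', some of which are designated as present,
\item a type $\lambda(b)$ and a state $(C_b,L_b,U_b)$ with $C_b\subseteq S$ for each present name $b$,
\item a relation on the present names for each predicate symbol of arity at least two in $\Gamma$.
\end{enumerate}
\end{definition}
Informally, $L_b$ and $U_b$ are a lower and an upper estimate of the knowledge of $b$. They give two ways, $\models^-$ and $\models^+$, to evaluate a claim over $S$ without leaving the scene $s$. In both, an atom $\phi(y)$ is true if $g(y)$ is present and $\phi\in\lambda(g(y))$. The other atoms, $\wedge$, $\vee$, and $\exists$ are treated as in Definition~\ref{sat}. A claim $\K_y\beta[g]$ is false unless $g(y)$ is a present name $b$. In that case,
$$
s\models^-\K_y\beta[g]\ \text{ if }\ \K_y\beta[g]\in L_b,
\qquad
s\models^+\K_y\beta[g]\ \text{ if }\ \K_y\beta[g|C_b]\in U_b.
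$$

\begin{definition}\label{coherent}
A scene $s$ is {\bf\em coherent} if, for each present name $b$ and each $\md{\alpha}\in\Sigma$,
\begin{enumerate}
\item $\md{\alpha}\in\lambda(b)$ implies $s\models^-\alpha[x\mapsto b]$,
\item $s\models^-\beta[g]$ for each claim $\K_y\beta[g]\in L_b$,
\item $s\models^+\alpha[x\mapsto b]$ implies $\md{\alpha}\in\lambda(b)$.
\end{enumerate}
\end{definition}

\begin{definition}\label{complete}
A class of coherent scenes, closed under renaming, is {\bf\em complete} if the following holds. Whenever $b$ has state $(C,L,U)$ in a scene of the class and $\K_y\beta[g]$ is a $b$-claim over $C$ outside $U$, the class contains a scene $s'$ in which $b$ has the same state and $s'\not\models^+\beta[g]$.
\end{definition}

We turn a complete class into a model in the manner of interpreted systems~\citep{fhmv95}: an agent cannot distinguish the worlds in which she has the same state. Let $\Ag$ be an uncountable set. If all scenes of the class have at most $N$ names, for a finite $N$, let $\Ag$ have $N+k$ elements instead. The worlds are the scenes of the class whose names belong to $\Ag$. Presence and relations are those of the scene, and $p$ is true of $b$ if $p\in\lambda(b)$. Finally, $s\sim_b s'$ if $b$ is present in both scenes and has the same state in them.

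\begin{lemma}\label{truth}
In this model, $s,b\Vdash\phi$ iff $\phi\in\lambda(b)$, for each $\phi\in\Sigma$ and each name $b$ present in $s$. Moreover, $b$ is aware only of members of $C_b$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. The only nontrivial case is $\phi=\md{\alpha}$. By items~1 and~3 of Definition~\ref{coherent}, it is enough to prove the following for each subform $\beta$ of $\alpha$ and each world $s$ with set of names $S$:
\begin{enumerate}
\item[(a)] if $g$ has values in $S$ and $s\models^-\beta[g]$, then $s\models\beta[g]$,
\item[(b)] if $g$ has values in $\Ag$ and $s\models\beta[g]$, then $s\models^+\beta[g|S]$.
\end{enumerate}
We use a second induction, on $\beta$. Atoms $\psi(y)$ are covered by the first induction. The other atoms, $\wedge$, $\vee$, and $\exists$ are immediate. Let $\beta=\K_y\delta$, where $g(y)=b$ is present in $s$.

For (a), let $\beta[g]\in L_b$ and $s'\sim_b s$. Name $b$ has the same state in $s'$. Thus, $s'\models^-\delta[g]$ by item~2 of Definition~\ref{coherent}, and $s'\models\delta[g]$ by the induction hypothesis.

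For (b), suppose that $\beta[g|C_b]\notin U_b$. Definition~\ref{complete} gives a scene $s'$ in which $b$ has the same state and $s'\not\models^+\delta[g|C_b]$. Rename the names of $s'$ outside $C_b$ so that they belong to $\Ag$ and avoid the values of $g$. Set $\Ag$ is large enough for this. Then $s'\sim_b s$ and $g|S'=g|C_b$, where $S'$ is the set of names of $s'$. By the induction hypothesis, $s'\not\models\delta[g]$. Therefore, $s\not\models\beta[g]$.

For the last statement, let $c\notin C_b$. Renaming $s$ outside $C_b$ gives a world $s'\sim_b s$ in which $c$ does not occur.
\end{proof}

\section{Small Models}

We now go in the opposite direction. Throughout this section, we fix a model in which $\chi$ holds everywhere and $w_0,a_0\Vdash\phi_0$. We assume that its set $\Ag$ of agents is infinite, since agents that are present nowhere can be added freely. From this model we extract complete classes of scenes.

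\subsection{Profiles and Views}

An {\em extension} of a tuple of distinct agents is obtained by appending an agent that does not occur in it. The agents need not be present in the world under consideration.

\begin{definition}\label{profile}
Let $\md{\alpha}\in\Sigma$, let $w$ be a world, and let $\bar a=(a_1,\dots,a_l)$ be a tuple of distinct agents, where $1\le l\le k+1$. Relative to $\md{\alpha}$ and $w$,
\begin{enumerate}
\item the {\bf\em diagram} of $\bar a$ lists the positions $i$ with $a_i\in P_w$ and the claims $\beta[g]$ over $\{1,\dots,l\}$, for subforms $\beta$ of $\alpha$, that are true in $w$ when each $i$ stands for $a_i$,
\item the {\bf\em $j$-profile} of $\bar a$, for $j\le l$, is the pair that consists of the set of $j$-claims in the diagram and the set of $j$-profiles of the extensions of $\bar a$; the second set is taken to be empty if $l=k+1$,
\item the {\bf\em full profile} of $\bar a$ consists of its diagram and all its $j$-profiles.
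\end{enumerate}
\end{definition}

\begin{lemma}\label{invariance}
If $w\sim_{a_j}u$, then $\bar a$ has the same $j$-profile in $w$ and in $u$.
\end{lemma}
\begin{proof}
The same $j$-claims are true in both worlds, and the set of extensions does not depend on the world. Use downward induction on the length of $\bar a$.
\end{proof}

A diagram is chosen from at most $k(k+2)^k$ claims, and the recursion in item~2 has depth at most $k$. Thus, for each modal formula, the number of full profiles is bounded by a number $T=\tow(O(k))$ that can be computed from $k$ alone. Put
$$
\mu_0=1,\qquad \mu_{d+1}=T\mu_d+k,\qquad B=T\mu_{k+1},\qquad \kappa=(2k+1)B^k.
$$

A {\em bush} is a set of tuples of names generated as follows. Start with a nonempty tuple of at most $k+1$ distinct names, called the {\em stem}. Give each tuple $t$ of length at most $k$ exactly $B$ {\em children} $tc$, each time using a new name $c$. A bush has at most $\kappa$ names. For any name $c$ of a bush, the tuples containing $c$ form a bush whose stem contains $c$. Each bush carries a modal formula from $\Sigma$, relative to which its diagrams and profiles are taken.

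\begin{definition}\label{rich}
A map $h$ from the names of a bush to $\Ag$ is {\bf\em $d$-rich} in $w$ if it is injective on each tuple and, for each tuple $t$ of length at most $k$, the full profile of every extension of $h(t)$ is the full profile of $h(t')$ for at least $\mu_d$ children $t'$ of $t$.
\end{definition}
Different children may have the same image. Since $B=T\mu_{k+1}$, every injective map on the stem extends, level by level, to a $(k+1)$-rich map.

\begin{definition}\label{view}
A {\bf\em view} of $b$ of {\bf\em grade} $d$ is a bush whose stem contains $b$, say in position $j$, and whose tuples are labelled by $j$-profiles, so that every member of the second component of the label of a tuple labels at least $\mu_d$ of its children. A map $h$ {\bf\em fits} the view in $w$ if, for each tuple $t$, it is injective on $t$ and the $j$-profile of $h(t)$ in $w$ is the label of $t$.
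\end{definition}
A $d$-rich map $h$ on a bush {\em induces} a view of grade $d$ for each name $c$ of the bush. It consists of the tuples $t$ containing $c$, labelled by the $j$-profiles of $h(t)$, where $j$ is the position of $c$. Map $h$ fits this view.

The next lemma is a converse, and it is the main step of the construction. At the cost of one grade, a map that fits the view of one agent can be made rich for all agents while $k$ chosen names keep their images.

\begin{lemma}[reassignment]\label{reassign}
Let $h$ fit a view of grade $d+1$ in $w$, and let $Y$ be a set of at most $k$ of its names. Then some map $h'$ fits the view in $w$, is $d$-rich in $w$, and agrees with $h$ on $Y$ and on the stem.
\end{lemma}
\begin{proof}
Call a tuple of the bush {\em pinned} if it is the stem or an initial segment, not necessarily proper, of a tuple that ends in a name from $Y$. We define $h'$ from the stem downwards and keep two invariants: $h'(t)$ is a tuple of distinct agents whose $j$-profile is the label of $t$, and $h'(t)=h(t)$ if $t$ is pinned.

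Suppose that $h'(t)$ is defined and $t$ has length at most $k$. Let $V$ be the second component of the label of $t$. Every child of $t$ has a label in $V$ because $h$ fits the view. By the first invariant, $V$ is the set of $j$-profiles of the extensions of $h'(t)$.

Tuple $t$ has at most $k$ pinned children, and it has none unless it is pinned itself. On these children we keep $h$. For each $v\in V$, at least $\mu_{d+1}-k=T\mu_d$ children with label $v$ remain. The extensions of $h'(t)$ with $j$-profile $v$ have at least one and at most $T$ different full profiles. Choose one extension for each of these full profiles. Distribute the remaining children with label $v$ among the chosen extensions so that each receives at least $\mu_d$ of them. This preserves the invariants and makes $h'$ rich at $t$.
\end{proof}

\subsection{Dossiers}

\begin{definition}\label{dossier}
A {\bf\em dossier} of $b$ is a finite family of views of $b$, of grades between $1$ and $k+1$, such that
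\begin{enumerate}
\item different views share no name other than $b$,
\item for each modal formula in $\Sigma$, the family has a designated ``own'' view that carries this formula and has stem $(b)$ and grade $k+1$,
\item the family has a reading in some world.
\end{enumerate}
Here a {\bf\em reading} in $w$ is a map $h$ that fits all the views in $w$ and satisfies $h(b)\in P_w$.
\end{definition}

A form is {\em within the budget} $(d,t)$ if its nesting depth of knowledge operators is at most $d$ and its quantifier depth is at most $k+1-|t|$. Both depths are zero for atoms. A dossier of $b$ determines a state $(C,L,U)$ as follows.
\begin{enumerate}
\item Core $C$ consists of $b$ and the names of the views.
\item A $b$-claim $\beta[g]$ is in $L$ if some view of grade $d$ has a tuple $t$ such that $g$ has values in $t$, form $\beta$ is within the budget $(d,t)$, and the label of $t$ lists $\beta[g]$. Here and below, we identify the names in $t$ with their positions.
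\item A $b$-claim $\beta[g]$ over $C$ is in $U$ if $w\models\beta[h\circ g]$ for every world $w$ and every reading $h$ in $w$.
\end{enumerate}
Set $U$ is closed under extending $g$ by Lemma~\ref{mono}.

\subsection{Covers}

In a scene, the names in the core of $b$ need dossiers too, and so do the names in those dossiers. We obtain them as follows. Fix a world $w$. Take one bush for each modal formula in $\Sigma$, all with the same one-name stem and otherwise disjoint. Number the other names of these bushes by $1,\dots,m$, where $m\le n\kappa$. For each agent $a$, choose maps on these bushes that are $(k+1)$-rich in $w$ and send the stem to $a$. Let $f_i(a)$ be the image of name number $i$.

Let the label $\ell(a)$ record the full profiles of all tuples under the maps chosen for $a$. Let it also record whether $a\in P_w$ and, if so, the type $\{\phi\in\Sigma\mid w,a\Vdash\phi\}$. The number of labels is bounded by an elementary function of $n$ and $\kappa$.

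\begin{definition}\label{cover}
A {\bf\em cover} of an agent $a$ is a countable set $F$ with functions $f_1,\dots,f_m\colon F\to F$, a labelling $\ell$, and an ``anchor'' $c\in F$, such that
\begin{enumerate}
\item the ``block'' $\{e,f_1(e),\dots,f_m(e)\}$ of each $e\in F$ has $m+1$ elements, and the blocks of different elements share at most one element,
\item for each set $Z\subseteq F$ of size at most $k+1$, if $X$ is the union of $\{c\}$ and all blocks meeting $Z$, then there is a label-preserving map $\rho\colon X\to\Ag$ such that $\rho(c)=a$ and $\rho(f_i(e))=f_i(\rho(e))$ whenever $e,f_i(e)\in X$.
\end{enumerate}
\end{definition}
The simplest example is the {\em tree cover}. Its elements are the finite words over $\{1,\dots,m\}$, function $f_i$ appends the letter $i$, and the anchor is the empty word. The equations in item~2 define $\rho$ on the whole tree, and each word receives the label of its image. The next lemma is proved in the appendix.

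\begin{lemma}\label{finite cover}
Every agent has a cover with at most $\Delta$ elements, where $\Delta$ is an elementary function of $n$ and $\kappa$.
\end{lemma}

\subsection{Building a Scene}

Suppose that we are given a dossier of $b$ with core $C$, its reading $h$ in a world $w$, and a set $Y\subseteq C$ of size at most $k$. We build a scene $s$ from these data in three steps.

First, apply Lemma~\ref{reassign} to each view. The views share only the name $b$, which is in every stem. Thus, the resulting maps combine into a reading $h'$ in $w$ that agrees with $h$ on $Y\cup\{b\}$. A view of grade $d+1$ becomes an {\em old bush of grade $d$}. We label its tuples by their full profiles under $h'$.

Second, attach to each $c\in C\setminus\{b\}$ a cover of $h'(c)$, for world $w$, with anchor $c$. The covers are disjoint from each other and meet $C$ only in their anchors. By the numbering fixed above, the block of each element $e$ of a cover splits into bushes with stem $(e)$, one for each modal formula. We call them {\em new bushes of grade $k+1$} and label their tuples by the full profiles recorded in $\ell(e)$. By item~1 of Definitions~\ref{dossier} and~\ref{cover}, two different bushes share at most one name.

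Third, let the names of $s$ be the elements of $C$ and of the covers. The presence and the type of $c\in C$ are those of $h'(c)$ in $w$. For an element of a cover, they are given by its label. The two rules agree on anchors. A relation holds of given names if the corresponding atomic claim is in the diagram that labels a tuple containing them. Name $b$ keeps its dossier. The dossier of any other present name $c$ has one view for each bush of positive grade containing $c$. This view has the grade of the bush and consists of the tuples containing $c$, with the $j$-profiles taken from their labels. The states are determined by the dossiers.

\begin{lemma}\label{local}
For each set $Z$ of at most $k+1$ names of $s$, there is a ``local map'' $\rho$ into $\Ag$, defined on $C$, on $Z$, and on all bushes meeting $Z$, such that
\begin{enumerate}
\item $\rho$ extends $h'$, and each name has the presence and the type of its image in $w$,
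\item on each of these bushes, $\rho$ is $d$-rich in $w$, where $d$ is the grade, and the label of each tuple $t$ is the full profile of $\rho(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Combine $h'$ with the maps given by item~2 of Definition~\ref{cover} for the part of $Z$ in each cover. They agree on anchors. On a new bush with stem $(e)$ that meets $Z$, map $\rho$ is the rich map chosen for the agent $\rho(e)$. The labels are correct because $\ell(\rho(e))=\ell(e)$.
\end{proof}

In particular, the views assigned to a present name $c\neq b$ are induced by rich maps, and they do form a dossier. For every present $c\in Z$, including $b$, the local map restricts to a reading in $w$ of the dossier of $c$. Lemma~\ref{local} also shows that the relations hold only of present names.

\begin{lemma}\label{positive}
Let $t$ be a tuple of a bush of grade $d$ in $s$, and let $\beta$ be within the budget $(d,t)$. If the diagram labelling $t$ lists $\beta[g]$, then $s\models^-\beta[g]$, with all existential witnesses taken from this bush.
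\end{lemma}
\begin{proof}
Take a local map $\rho$ for a set that meets the bush. The diagram labelling a tuple of the bush lists exactly those of its claims that are true in $w$ under $\rho$. We use induction on $\beta$. Relational atoms hold by the definition of $s$. The other atoms hold because $\rho$ preserves presence and types and is injective on $t$. The cases $\wedge$ and $\vee$ are immediate.

Let $\beta=\exists z\,\delta$, and let $e\in P_w$ be a witness in $w$. If $e=\rho(c)$ for a name $c$ in $t$, apply the induction hypothesis to $t$ with $z\mapsto c$. Otherwise, $\rho(t)e$ is an extension of $\rho(t)$, and $|t|\le k$ by the budget. By richness, a child $tc$ is labelled by the diagram of $\rho(t)e$. Then $c$ is present and $\delta$ is within the budget $(d,tc)$. Apply the induction hypothesis to $tc$ with $z\mapsto c$.

Let $\beta=\K_y\delta$. Then $d\ge1$ and $c=g(y)$ is a present name in $t$. Hence, $t$ belongs to a view of grade at least $d$ in the dossier of $c$, and its label in that view lists $\beta[g]$. Therefore, $\beta[g]\in L_c$.
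\end{proof}

\begin{lemma}\label{negative}
Let $c$ be a name of $s$, and let $s\models^+\beta[g]$, where $\beta$ is not an inequality. Then $w\models\beta[\rho\circ g]$ for some local map $\rho$ defined on $c$ and on the values of $g$.
\end{lemma}
\begin{proof}
Choose disjuncts and existential witnesses that verify $s\models^+\beta[g]$. This reduces the claim to a list of atoms and claims $\K_y\delta[g']$, all true under $\models^+$. None of the atoms is an inequality, since inequalities occur only under a knowledge operator. Let $Z$ consist of $c$, the values of $g$, and the chosen witnesses. The width of $\beta$ is at most $k$, so $|Z|\le k+1$. Let $\rho$ be a local map for $Z$. It sends the witnesses into $P_w$. It remains to check that each item of the list is true in $w$ under $\rho$.

For atoms $\phi(y)$ and $y=z$, this follows from item~1 of Lemma~\ref{local}. A relational atom is recorded in a bush that meets $Z$, so item~2 applies. Consider a claim $\K_y\delta[g']$ with $g'(y)=e$. Then $\K_y\delta[g'|C_e]\in U_e$. Since $e\in Z$, map $\rho$ restricts to a reading in $w$ of the dossier of $e$. Thus, $w\models\K_y\delta[\rho\circ(g'|C_e)]$ by the definition of $U_e$. Therefore, $w\models\K_y\delta[\rho\circ g']$ by Lemma~\ref{mono}.
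\end{proof}

\begin{lemma}\label{is coherent}
Scene $s$ is coherent. For each present name $c$, the witnesses required by items~1 and~2 of Definition~\ref{coherent} can be taken from bushes containing $c$.
\end{lemma}
\begin{proof}
{\em Item 1.} Let $\md{\alpha}\in\lambda(c)$. The own view of $c$ for $\md{\alpha}$ comes from a bush with stem $(c)$ and grade at least $k$. Form $\alpha$ is within the budget at this stem. By Lemma~\ref{local}, the diagram of the stem lists $\alpha[x\mapsto c]$. Apply Lemma~\ref{positive}.

{\em Item 2.} Let $\K_y\beta[g]\in L_c$ because of a tuple $t$ in a view of grade $d$. The corresponding bush has grade at least $d-1$, and $\beta$ is within the budget $(d-1,t)$. The diagram labelling $t$ lists $\K_y\beta[g]$. By the reflexivity of indistinguishability, it also lists $\beta[g]$. Apply Lemma~\ref{positive}.

{\em Item 3.} If $s\models^+\alpha[x\mapsto c]$, then $w,\rho(c)\Vdash\md{\alpha}$ for a local map $\rho$ by Lemma~\ref{negative}. Thus, $\md{\alpha}\in\lambda(c)$ by item~1 of Lemma~\ref{local}.
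\end{proof}

\begin{lemma}\label{refute}
Let a dossier of $b$ have state $(C,L,U)$, and let $\K_y\beta[g]$ be a $b$-claim over $C$ outside $U$. Then $w$, $h$, and $Y$ can be chosen so that $s\not\models^+\beta[g]$, whichever covers are used.
\end{lemma}
\begin{proof}
By the definition of $U$, there is a reading $h$ in a world $u$ such that $u\not\models\K_y\beta[h\circ g]$. Since $h(b)\in P_u$, there is a world $w\sim_{h(b)}u$ such that
\begin{equation}\label{fails}
w\not\models\beta[h\circ g].
\end{equation}
By Lemma~\ref{invariance}, map $h$ is also a reading in $w$. Let $Y$ be the set of values of $g$. Then every local map agrees with $h$ on $Y$. Suppose that $s\models^+\beta[g]$. If $\beta$ is not an inequality, then Lemma~\ref{negative} contradicts statement~\eqref{fails}.

If $\beta$ is $y\neq z$, then $c=g(z)$ is a present name in $C\setminus\{b\}$. Hence, $h(c)=h'(c)\in P_w$. Names $b$ and $c$ lie on a common tuple of a view, so $h(b)\neq h(c)$. This again contradicts statement~\eqref{fails}.
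\end{proof}

A dossier is {\em $i$-small} if it has at most $i$ views besides its own views. Let $\mathcal S_{\rm tree}$ be the class of scenes built from $1$-small dossiers with tree covers. Let $\mathcal S_{\rm fin}$ be the class of scenes built from $\Delta$-small dossiers with covers of size at most $\Delta$.

\begin{lemma}\label{classes}
Both classes are complete. Each contains a scene in which the type of the initial name $b$ contains $\phi_0$. All dossiers in the scenes of $\mathcal S_{\rm tree}$ are $1$-small.
\end{lemma}
\begin{proof}
In a tree cover, an element other than the anchor lies in exactly one new bush of which it is not the stem. The anchor lies in no such bush and in one old bush. In a cover of size at most $\Delta$, an element lies in at most $\Delta-1$ such new bushes and in at most one old bush. Hence, all dossiers that occur in the two classes are $1$-small and $\Delta$-small, respectively, and the construction can be applied to them again. Completeness follows from Lemmas~\ref{finite cover}, \ref{is coherent}, and~\ref{refute}.

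For the remaining statement, start with the dossier that has only own views, induced by maps that are $(k+1)$-rich in $w_0$ and send $b$ to $a_0$. Build a scene from these maps in world $w_0$.
\end{proof}

From now on, let $q=(n+1)\kappa$. This number is at most $n\cdot\tow(O(k))$ and bounds the core of a $1$-small dossier.

\begin{theorem}[small models]\label{small}
Let $(\phi_0,\chi)$ have size $n$ and width $k$. If $\phi_0$ is satisfiable under $\chi$, then it is satisfiable under $\chi$
\begin{enumerate}
\item in a model with at most $\tow(O(n))$ agents and worlds, and
\item in a possibly infinite model where no agent in any world is aware of more than $n\cdot\tow(O(k))$ agents.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{truth} to the classes of Lemma~\ref{classes}. Formula $\chi$ holds everywhere because it belongs to every type. A scene in $\mathcal S_{\rm fin}$ has at most $N=(n+\Delta)\kappa\Delta$ names. Thus, the first model has $N+k$ agents, and its number of worlds is elementary in $N$. Since $N$ is elementary in $n$ and $\kappa=\tow(O(k))$, item~1 follows. The cores in $\mathcal S_{\rm tree}$ have at most $q$ names, which gives item~2.
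\end{proof}

\section{Decision Procedure}

Theorem~\ref{small} already implies decidability. For the sharper bound, we use an elimination procedure in the style of \citet{p79}.

\begin{definition}\label{tree scene}
A {\bf\em tree scene} is a coherent scene whose names are the nodes of the complete infinite $q$-ary tree, such that
\begin{enumerate}
\item each core $C_b$ has at most $q$ names, all within distance two of $b$,
\item the names in each tuple of a relation are within distance two of each other,
\item items~1 and~2 of Definition~\ref{coherent} hold for each present $b$ with witnesses within distance two of $b$.
\end{enumerate}
\end{definition}
Every scene in $\mathcal S_{\rm tree}$ becomes a tree scene after it is padded with absent names. Its root is the initial name $b$, the children of the root are the other names in its core, and the children of any other name $e$ are $f_1(e),\dots,f_m(e)$. Each bush lies within one node and its children. This gives items~1 and~2, and item~3 follows from Lemma~\ref{is coherent}.

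Let $\Theta$ be a set of states, taken up to renaming, whose cores have at most $q$ names. A {\em $\Theta$-scene} is a tree scene all of whose states are in $\Theta$. The next lemma is proved in the appendix.

\begin{lemma}\label{test}
Given $\Theta$, each of the following can be decided in time $2^{q^{O(k)}}$:
\begin{enumerate}
\item for a state and a claim $\beta[g]$ over its core, whether there is a $\Theta$-scene $s$ whose root has this state and such that $s\not\models^+\beta[g]$, up to renaming,
\item whether there is a $\Theta$-scene whose root has a type containing $\phi_0$.
\end{enumerate}
\end{lemma}

\begin{theorem}[decidability]\label{upper}
Satisfiability under a global assumption is decidable in time $2^{q^{O(k)}}$, where $q\le n\cdot\tow(O(k))$. In particular, it is in {\sc ExpTime} for each fixed width and in {\sc Tower} in general.
\end{theorem}
\begin{proof}
Start with the set $\Theta$ of all states whose cores have at most $q$ names. There are $2^{q^{O(k)}}$ of them. Delete a state $(C,L,U)$ of $b$ if, for some $b$-claim over $C$ outside $U$, test~1 of Lemma~\ref{test} fails for the body of this claim. Repeat until nothing can be deleted, and accept if test~2 succeeds. The running time is as stated.

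Suppose that the algorithm accepts. For the final $\Theta$, the $\Theta$-scenes and their renamings form a complete class. Thus, $\phi_0$ is satisfiable under $\chi$ by Lemma~\ref{truth}.

Conversely, suppose that $\phi_0$ is satisfiable under $\chi$. By Lemmas~\ref{refute} and~\ref{classes}, the state of a $1$-small dossier passes all its tests as long as $\Theta$ contains the states of all $1$-small dossiers. Hence, none of these states is ever deleted. Therefore, test~2 succeeds by Lemma~\ref{classes}.
\end{proof}

\section{Lower Bounds}

Both bounds of Theorem~\ref{upper} are tight. From now on, we use only unary predicate symbols.

\begin{theorem}\label{exptime}
For every finite set of modalities that are defined by forms and include $\R$, satisfiability under a global assumption is {\sc ExpTime}-complete.
\end{theorem}
\begin{proof}
The same problem for the basic modal language over reflexive Kripke models is {\sc ExpTime}-hard~\citep{cl94}. In each world of an epistemic model, awareness is a reflexive relation on the present agents, and $\R$ is its diamond.

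Conversely, consider a reflexive Kripke model with set of points $V$. Let $\Ag$ be an infinite set larger than $V$, and let the worlds be the injections $w\colon V\to\Ag$. The agents present in $w$ are those in its image, with the valuation copied from $V$. For $a=w(v)$, let $w\sim_a u$ if $w$ and $u$ agree on all successors of $v$, which include $v$ itself. Then $w(v)$ is aware of $w(v')$ exactly when $v'$ is a successor of $v$. Thus, every world carries a copy of the Kripke model, and replacing the diamond by $\R$ is a reduction.
\end{proof}

For unbounded width, we use the theory of finite types. Let $D_0$ be a singleton and let $D_{i+1}$ be the power set of $D_i$, so that $|D_i|=\tow(i)$. A {\em typed formula} is built from atoms $y^i\in z^{i+1}$ by Boolean connectives and quantifiers, where a variable of level $i$ ranges over $D_i$. Levels are written in unary. Deciding the truth of typed sentences is {\sc Tower}-hard, because they can describe computations of length $\tow(i)$~\citep{m74,m92}. The usual presentation starts from two truth values; here, the two definable elements of $D_1$ play that role. We write $y\approx z$ for $\top$ at level $0$ and for ``$y$ and $z$ have the same members'' at higher levels.

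Forms have no universal quantifier. We simulate it by $\K_x\exists y$, arranging that each value is the only available one in some world. We use propositional variables $p_0,p_1,\dots$ and $\pv{old}$, $\pv{new}$, $\pv{flip}$, $\pv{has}$. Define, by recursion on the level,
\begin{align*}
G_0(y)&=\K_xp_0(y),\\
\exists^iy\,\alpha&=\exists y(G_i(y)\wedge\alpha),\\
\forall^iy\,\alpha&=\K_x\exists^iy(\pv{new}(y)\wedge\alpha),\\
\In_i(y,z)&=\exists^iy'\big((y'\approx y)^*\wedge\K_x((\neg\pv{new})(y')\vee\pv{has}(z))\big),\\
\Out_i(y,z)&=\exists^iy'\big((y'\approx y)^*\wedge\K_x((\neg\pv{new})(y')\vee(\neg\pv{has})(z))\big),\\
G_{i+1}(z)&=\K_xp_{i+1}(z)\wedge\forall^iy(\In_i(y,z)\vee\Out_i(y,z)).
\end{align*}
The translation $\psi^*$ of a typed formula is obtained from its negation normal form. Replace $\in$ and $\notin$ by $\In_i$ and $\Out_i$, the quantifiers of level $i$ by $\exists^i$ and $\forall^i$, and the truth constants by $\top(x)$ and $\bot(x)$. Bound variables are chosen fresh. The recursion is well founded because $y'\approx y$ at level $i$ quantifies only over level $i-1$.

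For a top level $M$, let $\theta_M$ be the conjunction of the following formulae, with $i\le M$ in the first line and $i<M$ in the others:
\begin{align}
&\md{\forall^iy\,\top(y)},\label{A1}\\
&\neg\md{\exists^iy\,\exists^{i+1}z\,(\In_i(y,z)\wedge\Out_i(y,z))},\label{A2}\\
&\neg\md{\exists^iy\,\exists^{i+1}z\,\K_x((\neg\pv{flip})(y)\vee(\neg\pv{old})(z))},\label{A3}\\
&\K\neg\md{\exists^iy\,\exists^{i+1}z\,\exists^{i+1}z'\,(\pv{flip}(y)\wedge\pv{old}(z)\wedge\pv{new}(z')\wedge\nu_i^*(y,z,z'))}.\label{A4}
\end{align}
Here $\nu_i$ is the typed formula $\neg\forall y'(y'\in z'\leftrightarrow(y'\in z\leftrightarrow y'\not\approx y))$, with $y'$ of level $i$. It says that $z'$ is not the symmetric difference $z\mathbin{\triangle}\{y\}$.

\begin{lemma}\label{force}
If $w,a\Vdash\theta_M$, then a typed sentence $\psi$ with levels at most $M$ is true iff $w,a\Vdash\md{\psi^*}$. Moreover, $a$ is aware of at least $\tow(M)$ agents in $w$.
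\end{lemma}
\begin{proof}
Let $x$ denote $a$, and let $E$ be the $\sim_a$-class of $w$. Call an agent {\em $i$-good} if it satisfies $G_i$. A good agent is present throughout $E$. By induction on their definitions, $G_i$, $\In_i$, $\Out_i$, and all translations have the same truth values in all worlds of $E$. By formula~\eqref{A1}, each world of $E$ has an $i$-good agent with property $\pv{new}$.

\begin{claim}
For each $i\le M$, there is a map $\val$ from the $i$-good agents to $D_i$ such that
\begin{enumerate}
\item[(a)] for each $v\in D_i$, there is a world of $E$ in which all $i$-good agents with property $\pv{new}$ have value $v$,
\item[(b)] if $i>0$, agent $b$ is $(i-1)$-good, and agent $c$ is $i$-good, then $\In_{i-1}(b,c)$ holds iff $\val(b)\in\val(c)$, and $\Out_{i-1}(b,c)$ holds iff $\val(b)\notin\val(c)$.
\end{enumerate}
\end{claim}
\begin{proof-of-claim}
We first note what these properties give. By (a) and formula~\eqref{A1}, map $\val$ is onto $D_i$, so $\exists^i$ acts as an existential quantifier over $D_i$. Next, consider a form whose truth depends only on the value of $y$. If it holds for all values, then its $\forall^i$-quantification holds by formula~\eqref{A1}. The converse follows by looking at the worlds given by (a). Hence, if (a) holds up to level $i$ and (b) holds up to level $i+1$, then the translation is correct, on good agents, for typed formulae with bound variables of level at most $i$ and free variables of level at most $i+1$.

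We now use induction on $i$. The case $i=0$ is trivial. Assume the claim up to level $i$. Then $(y'\approx y)^*$ expresses equality of values at level $i$. Thus, for an $i$-good agent $b$, statements $\In_i(b,c)$ and $\Out_i(b,c)$ depend only on $\val(b)$ and $c$. Let $c$ be $(i+1)$-good. For each value, at least one of the two statements holds by the definition of $G_{i+1}$, and at most one holds by formula~\eqref{A2}. Let $\val(c)$ be the set of values for which the first holds. This gives (b).

For (a), let $b$ be $i$-good and $c$ be $(i+1)$-good. Both are present throughout $E$. By formula~\eqref{A3}, there is a world of $E$ in which $b$ has property $\pv{flip}$ and $c$ has property $\pv{old}$. By formula~\eqref{A4}, all $(i+1)$-good agents with property $\pv{new}$ in that world have value $\val(c)\mathbin{\triangle}\{\val(b)\}$. At least one such agent exists. Thus, the nonempty set of values at level $i+1$ is closed under adding or removing any one element of $D_i$, so it is all of $D_{i+1}$. Every member of $D_{i+1}$ therefore has the form $\val(c)\mathbin{\triangle}\{\val(b)\}$, which gives (a).
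\end{proof-of-claim}
The first paragraph of the proof of the claim now applies to all typed sentences with levels at most $M$. Agent $a$ is aware of all $M$-good agents, and there are at least $|D_M|$ of them.
\end{proof}

\begin{lemma}\label{intended}
Formula $\theta_M$ is satisfiable.
\end{lemma}
\begin{proof}
Let the set of agents be the disjoint union of $D_0,\dots,D_M$. All agents are present in all worlds, nobody can distinguish any two worlds, and $p_i$ is true of the members of $D_i$. A world is a choice of elements $\pv{old}_i,\pv{new}_i,\pv{flip}_i\in D_i$, for $i\le M$, such that $\pv{new}_{i+1}=\pv{old}_{i+1}\mathbin{\triangle}\{\pv{flip}_i\}$ for $i<M$. The three corresponding variables are true of the chosen elements only. Variable $\pv{has}$ is true of $c\in D_{i+1}$ if $\pv{new}_i\in c$.

Every agent has property $\pv{new}$ in some world. It follows by induction on $i$ that the $i$-good agents are the members of $D_i$, that $\In_i$ and $\Out_i$ express membership and non-membership on them, and that the translation is correct. Formulae~\eqref{A1}, \eqref{A2}, and~\eqref{A4} follow. Formula~\eqref{A3} holds because $\pv{flip}_i$ and $\pv{old}_{i+1}$ can be chosen independently.
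\end{proof}

\begin{theorem}\label{tower}
Satisfiability is {\sc Tower}-complete. Hardness holds without a global assumption, with unary predicates only, and with $\K_x$ as the only knowledge operator.
\end{theorem}
\begin{proof}
By Lemmas~\ref{force} and~\ref{intended}, a typed sentence $\psi$ with top level $M$ is true iff $\theta_M\wedge\md{\psi^*}$ is satisfiable. This formula can be computed in exponential time. The upper bound is Theorem~\ref{upper}.
\end{proof}

Formula $\theta_M$ has size $2^{O(M)}$. Thus, by Lemma~\ref{force}, neither bound in Theorem~\ref{small} can be replaced by an elementary function of $n$.

\section{Undecidable Extensions}

We consider four additions to the grammar of forms. The quantifier $\forall y$ ranges over the present agents. The form $\widehat\K_y\alpha$ is true in $w$ if $g(y)\in P_w$ and $\alpha$ is true in some $u\sim_{g(y)}w$. Unrestricted inequality allows the atom $y\neq z$ anywhere. A named knower is an operator $\K_o$, where the constant $o$ denotes the same agent in all worlds.

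\begin{theorem}\label{undecidable}
Satisfiability becomes undecidable if any one of $\forall$, $\widehat\K$, unrestricted inequality, or a named knower is added to the grammar of forms. This holds for a fixed width, with unary predicates only, and without a global assumption.
\end{theorem}
\begin{proof}
We write ``everybody has $\phi$'' for $\neg\md{\exists y(\neg\phi)(y)}$. In the first three cases, we reduce from the problem of tiling $\mathbb N^2$~\citep{b66}. Suppose that $H_1$ and $H_2$ are serial relations on a nonempty set and that
\begin{equation}\label{square}
H_1(y,z)\wedge H_2(y,y')\wedge H_2(z,z')\quad\text{implies}\quad H_1(y',z').
\end{equation}
Then the grid $\mathbb N^2$ maps homomorphically into this set: choose an $H_1$-path as the first row, and obtain each further row by taking $H_2$-successors. Denote the premise of~\eqref{square} by $Q$.

In each case, we define $H_1$ and $H_2$ by forms and give formulae that force these conditions. We also state that everybody has a tile, and we add $\neg\md{\exists y\exists z(H_i(y,z)\wedge t(y)\wedge t'(z))}$ for all tiles $t,t'$ that do not match in direction $i$. A model of all these formulae yields a tiling.

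Conversely, a tiling yields the following model, which satisfies the formulae in all three cases. Both the agents and the worlds are the points of $\mathbb N^2$. Everybody is present everywhere, cannot distinguish any two worlds, and always carries the tile assigned by the tiling. In world $(i,j)$, variables $p$, $p_1$, and $p_2$ are true only of $(i,j)$, $(i+1,j)$, and $(i,j+1)$, respectively.

\vspace{1mm}\noindent{\em Case I: universal quantifier.} Let $H_i(y,z)=\K_y((\neg p)(y)\vee p_i(z))$, and let $\overline H_1$ be $H_1$ with $\neg p_1$ in place of $p_1$. On the set of present agents, the conditions are forced by
$$
\md{\forall y\exists z\,H_i(y,z)},\qquad
\md{\forall y\forall z(H_1(y,z)\vee\overline H_1(y,z))},\qquad
\neg\md{\exists y\exists z\exists y'\exists z'(Q\wedge\overline H_1(y',z'))}.
$$

\noindent{\em Case II: inequality.} Use the same $H_i$. State that everybody has
$$
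\md{\exists z\exists y'\exists z'(H_1(x,z)\wedge H_2(x,y')\wedge H_2(z,z')\wedge H_1(y',z'))},
$$
and make both relations functional by $\neg\md{\exists y\exists z\exists z'(H_i(y,z)\wedge H_i(y,z')\wedge z\neq z')}$. This case parallels the undecidability of unary negation with inequality~\citep{ts13}.

\vspace{1mm}\noindent{\em Case III: possibility.} Work on the set of agents of whom $x$ is aware. Let
$$
H_i(y,z)=\K_x\top(y)\wedge\K_x\top(z)\wedge\widehat\K_x(p(y)\wedge p_i(z)).
$$
Formula $\neg\md{\exists y\,\K_x(\neg p)(y)}$ gives each such agent property $p$ in some indistinguishable world. Formula $\K\R p_i$ supplies an $H_i$-successor in that world. Condition~\eqref{square} is forced by
$$
\neg\md{\exists y\exists z\exists y'\exists z'(Q\wedge\K_x((\neg p)(y')\vee(\neg p_1)(z')))}.
$$

\noindent{\em Case IV: named knower.} We reduce from the non-halting problem for deterministic two-counter machines started with zero counters~\citep{m67}. We use a variable $\pv{first}_e$ for each control state $e$. Let
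\begin{align*}
Z(y)&=\K_o\pv{zero}(y),\\
S(y,z)&=\K_o\big(\top(y)\wedge\top(z)\wedge((\neg p)(y)\vee p_1(z))\big),\\
N_e(y,z)&=\K_o((\neg\pv{first}_e)(y)\vee(\neg\pv{second})(z)).
\end{align*}
For a form $\alpha$ without free variables, ``never $\alpha$'' stands for $\md{\K_o\exists y(\neg\md{\alpha})(y)}$. It says that $\alpha$ is false throughout the current $\sim_o$-class. The test and the effect of each transition are described by a conjunction $\tau(y,z,y',z')$ of some of $Z(y)$, $S(y,y')$, $S(y',y)$, $y=y'$, and their analogues for $z$ and $z'$. We require $\md{\exists y\,Z(y)}$, that everybody has $\md{\exists z\,S(x,z)}$, and
\begin{enumerate}
\item never $\exists y(Z(y)\wedge N_{e}(y,y))$, for the initial state $e$,
\item never $\exists y\exists z\exists y'\exists z'(\pv{first}_e(y)\wedge\pv{second}(z)\wedge\tau\wedge N_{e'}(y',z'))$, for each transition $\tau$ from $e$ to $e'$,
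\item never $\exists y\,\pv{first}_{e}(y)$, for the halting state $e$.
\end{enumerate}
In any model, there are agents $b_0,b_1,\dots$ such that $Z(b_0)$ and all $S(b_i,b_{i+1})$ hold throughout the current $\sim_o$-class. These agents are present throughout the class. By items~1 and~2 and induction on the run, each configuration $(e,i,j)$ of the run has a world in the class where $b_i$ has property $\pv{first}_e$ and $b_j$ has property $\pv{second}$. By item~3, the machine does not halt.

Conversely, suppose that it does not halt. Let the agents be the natural numbers, with $o=0$. They are present everywhere and cannot distinguish any two worlds. A world is a configuration $(e,i,j)$ of the run together with a number $l$. In it, $\pv{first}_e$, $\pv{second}$, $\pv{zero}$, $p$, and $p_1$ are true only of $i$, $j$, $0$, $l$, and $l+1$, respectively, and the other variables are false. Then $S$ is the successor relation, and $N_e(i,j)$ fails exactly when $(e,i,j)$ occurs in the run. Thus, all the requirements hold.
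\end{proof}

\section{Conclusion}

Treating awareness as knowledge of existence does not require a choice among its positive existential forms. All of them fit in one decidable logic with the finite model property, and any fixed finite selection can be decided in exponential time. Each of the four natural additions that we examined destroys decidability. We have not given an axiomatisation, and we leave open which selections of modalities have a finite one, as $\K$, $\R$, and $\D$ do.

\appendix
\section*{Technical Appendix}

The first proof combines two known devices. Elements remember a bounded part of their history, as in the finite chase~\citep{r11,bgo14}. Unwanted overlaps are removed by a product with a finite group~\citep{o04}.

\vspace{2mm}\noindent{\bf Lemma~\ref{finite cover}}
{\em Every agent has a cover with at most $\Delta$ elements, where $\Delta$ is an elementary function of $n$ and $\kappa$.}
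\begin{proof}
Let $a$ be the agent. Refine $\ell$ so that no other agent has the label of $a$; we forget the refinement at the end. Add the constant function $f_0$ with value $a$. For a word $\sigma$ over $\{0,\dots,m\}$, let $e\sigma$ be the result of applying the corresponding functions to agent $e$ from left to right. Put $J=3k+5$. Call agents $e$ and $e'$ {\em alike} if $\ell(e\sigma)=\ell(e'\sigma)$ for all words of length at most $J$. This equivalence has finitely many classes. Let $\tilde e$ be a fixed representative of the class of $e$.

A {\em history} is a pair $(e,\sigma)$, where $e$ is a representative and $|\sigma|\le J+1$. Its length is $|\sigma|$, its value is $e\sigma$, and its label is $\ell(e\sigma)$. {\em Shortening} replaces $(e,i\sigma)$ by $(\widetilde{f_i(e)},\sigma)$. It preserves the label because $|\sigma|\le J$. It also commutes with appending a letter.

Let $H$ be the set of histories of length $J$. For $\eta\in H$, let $\eta\cdot i\in H$ be obtained by appending $i$ and shortening once. Let $G$ be the vector space over $\mathbb Z_3$ with basis vectors $\varepsilon_{\eta,i}$, for $\eta\in H$ and $1\le i\le m$. Define
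$$
F=H\times\mathbb Z_J\times G,\qquad f_i(\eta,l,\xi)=(\eta\cdot i,\;l+1,\;\xi+\varepsilon_{\eta,i}).
$$
The label of $(\eta,l,\xi)$ is that of $\eta$, and we call $l$ its {\em level}. The anchor is $((\tilde a,0^J),0,0)$, which has the label of $a$. The size of $F$ is bounded by an elementary function of $n$ and $\kappa$. We verify the two items of Definition~\ref{cover}.

{\em Item 1.} Put $\varepsilon_{\eta,0}=0$. The members of the block of $(\eta,l,\xi)$ have last coordinates $\xi+\varepsilon_{\eta,i}$ for $0\le i\le m$, so they are distinct. The difference between the last coordinates of two of them is $\varepsilon_{\eta,i}-\varepsilon_{\eta,j}$ with $i\neq j$. Since $1\neq-1$ in $\mathbb Z_3$, this vector determines $\eta$, $i$, and $j$. The two members then determine $\xi$ and $l$. Hence, two distinct elements lie in the block of at most one element.

{\em Item 2.} The blocks containing a given element occupy at most three levels. Thus, $X$ occupies at most $3(k+1)+1<J$ levels and misses some level $l_0$. Let the {\em height} of $(\eta,l,\xi)\in X$ be the number in $\{1,\dots,J-1\}$ congruent to $l-l_0$ modulo $J$. Shorten $\eta$ until its length equals this height, and let $\rho(\eta,l,\xi)$ be the value of the result.

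Map $\rho$ preserves labels, so it sends the anchor to $a$. If $e$ and $f_i(e)$ are both in $X$, then the height of $f_i(e)$ is one greater than that of $e$. Since shortening commutes with appending, the shortened history of $f_i(e)$ is the shortened history of $e$ with $i$ appended. Therefore, $\rho(f_i(e))=f_i(\rho(e))$.
\end{proof}

\noindent{\bf Lemma~\ref{test}}
{\em Given $\Theta$, each of the two tests can be carried out in time $2^{q^{O(k)}}$.}
\begin{proof}
We describe a scene by labelling the nodes of the tree. The label of a node gives its position among its siblings, its presence, its type, its state, and the tuples of the relations that begin with it. Other nodes are referred to by relative addresses of length at most two. A label has $q^{O(k)}$ bits. Membership of the states in $\Theta$ and the three items of Definition~\ref{tree scene} are conditions on the labels within bounded distance of a node. In test~1, we try all placements of the given core near the root. If $\beta$ is an inequality, its failure is a condition near the root.

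It remains to handle item~3 of Definition~\ref{coherent} and the condition $s\not\models^+\beta[g]$ for other $\beta$. Consider a subform $\K_y\delta$ that is not in the scope of another knowledge operator. The sets $U$ are closed under extending assignments. Thus, under $\models^+$, this subform is equivalent to a disjunction over the sets $V$ of its free variables that contain $y$. The disjunct for $V$ says that $y$ denotes a present node, that the variables in $V$ denote members of its core, and that the claim restricted to $V$ is in its set $U$. This disjunct mentions only the variables in $V$, and it keeps them within distance two of $y$.

Make these replacements, rename the bound variables apart, move the quantifiers to the front, and pass to disjunctive normal form. Discard the disjuncts that mention a free variable on which $g$ is undefined. The remaining conditions now say that none of at most $(n+1)2^{O(k^2)}$ {\em patterns} occurs in the tree. A pattern is an existentially quantified conjunction with at most $k+1$ variables. Each conjunct is determined by nearby labels and keeps its variables within distance four of each other. A formerly free variable is constrained by a unary conjunct: either ``is present and has a type without $\md{\alpha}$'' or ``is the node $g(y)$''.

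Join two variables of a pattern if they share a conjunct. A pattern does not occur iff one of its connected components does not occur. We try all ways to choose one component from each pattern. There are at most $2^{q^{O(k)}}$ of them because $q\ge n2^k$. An occurrence of a component has diameter $O(k)$. Hence, after this choice, there is a number $I=O(k)$ such that every violation of a condition is visible in the subtree of depth $I$ below some node.

Call a labelling of the complete $q$-ary tree of depth $I$ a {\em window}. There are $2^{q^{O(k)}}$ windows. Discard those that show a violation wherever they are placed. Then, repeatedly discard a window if, for some child of its top node, the subtree of depth $I-1$ below this child is not the upper part of a remaining window. A remaining window extends, level by level, to a labelling of the infinite tree in which only remaining windows occur. Conversely, no window of a labelling without violations is ever discarded.

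Thus, the required scene exists iff, for one of our choices, some remaining window shows no violation when its top node is taken to be the root. This last check covers the prescribed state or type, the addresses and witnesses of the nodes near the root, and the components that mention a node $g(y)$. The total time is $2^{q^{O(k)}}$.
\end{proof}

\end{document}
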